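\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\gN}{\mathcal{N}}
\newcommand{\gD}{\mathcal{D}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\poly}{\operatorname{poly}}
\newcommand{\sym}{\operatorname{sym}}
\newcommand{\rem}{\noindent\textbf{Remark.} }

\title{How Far Can Query Reuse Go? The Round Complexity of\\ Zeroth-Order Inverse Hessian Approximation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
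A Zeroth-Order (ZO) Hessian estimator measures curvature through a Gaussian sampling policy, and its answer depends on that policy. We call the policy \emph{matched} when its covariance equals the regularized inverse Hessian that it measures. For a convex objective, the matched covariance is unique and is the best Gaussian variational covariance at the given point. We determine how many adaptive batches of queries are needed to compute it when past queries can be reused without limit. In dimension $d$, with polynomial batch size and condition number $\kappa\le\poly(d)$, the answer is $\widetilde\Theta(\min\{\sqrt\kappa,\,d^{1/3}\})$. The $d^{1/3}$ upper bound needs no smoothness, tolerates noise, and is polylogarithmic in the accuracy. The lower bound covers all randomized algorithms, and also the inverse Hessian-gradient product. We then settle the underlying geometric problem up to constant factors. Approximating a norm of aspect ratio $R$ by a Euclidean norm, within a polynomial factor and with $Q$ queries per batch, takes $\Theta\big((d\log^2R/\log Q)^{1/3}\big)$ batches when $Q$ and $R$ exceed fixed powers of $d$ and $2\log R\log Q\le d$.
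\end{abstract}

\section{Introduction}

Curvature estimates built from function values are used to precondition derivative-free optimizers and to quantify uncertainty in black-box models \citep{spall,bg}. \citet{qiu} unified the classical randomized estimators by viewing them as Hessians of a single-step policy objective. They also proposed to reuse past queries, and applied this to the Hessian, its regularized inverse, and the inverse Hessian-gradient product. Their policy has a fixed isotropic covariance, and their analysis of reuse relies on small movements between iterations. Further related work is discussed in Appx.~\ref{app:related}.

A fixed policy is enough for a quadratic, whose Hessian can be read from a single batch. For other objectives it can give the wrong geometry. Consider $F(x)=\sum_i a_i|x_i|$ at the origin. An isotropic policy of any radius reports curvatures proportional to $a_i$, whereas the preconditioner that equalizes the coordinates has entries proportional to $a_i^2$. The correct entries appear once the policy covariance equals the inverse of the measured Hessian. Thus the policy that we should sample from is the object that we want to estimate. Reuse can correct a small mismatch, but a large one calls for fresh queries. This raises the question: \emph{how many fresh batches are unavoidable?}

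The \textbf{first} contribution of this paper is an algorithm that finds the matched inverse Hessian of a convex objective in $O(d^{1/3}\log^2(d\kappa/\epsilon))$ batches (Thm.~\ref{thm:upper}). It combines importance weighting across covariances with acceleration in the space of policies. To our knowledge, earlier guarantees give round counts that are either at least linear in $d$, or polynomial in $\kappa$ or $1/\epsilon$.

The \textbf{second} contribution is a lower bound that matches up to logarithms (Thm.~\ref{thm:lower}). No choice of baseline, sampling distribution or reuse rule avoids it. For smooth objectives it also shows that the accelerated rate $\sqrt\kappa$ is optimal until $\kappa\approx d^{2/3}$, beyond which conditioning matters only logarithmically.

The \textbf{third} contribution concerns norms, for which preconditioning is the classical problem of rounding a symmetric convex body \citep{gls}. A second algorithm attains the optimal dependence on dimension, aspect ratio and batch size up to a constant (Thm.~\ref{thm:norm}). Combining the two algorithms gives the round complexity of $2d$-rounding and of estimating the volume radius within $O(\log d)$ (Cor.~\ref{cor:volume}).

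\section{Preliminaries}

\paragraph{Problem Setup.}
We are given a point $\theta\in\R^d$ with $d\ge2$, a ridge parameter $\lambda>0$, and an oracle for a convex function $F:\R^d\to\R$. Each query returns an independent unbiased estimate of $F$ with variance at most $\sigma_\xi^2$. An algorithm works in \emph{rounds}. In each round it submits a batch of at most $Q$ queries, chosen from its random coins and all earlier answers. Computation between rounds is not charged, so past queries may be reused in any way.

\begin{assumption}[Growth]\label{ass:growth}
For all $x$, $\ \frac12\big(F(\theta+x)+F(\theta-x)\big)-F(\theta)\le 1+\frac L2\|x\|^2$.
\end{assumption}
\begin{assumption}[Smoothness]\label{ass:smooth}
$\nabla F$ is $L$-Lipschitz.
\end{assumption}
Assump.~\ref{ass:smooth} implies Assump.~\ref{ass:growth}. The latter also holds for every $L_0$-Lipschitz function, with $L=L_0^2/2$. We set $\kappa\triangleq1+L/\lambda$, and let $G\ge1$ be such that $F$ has a subgradient of norm at most $G\sqrt\lambda$ at $\theta$. These parameters are known to the algorithm.

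\paragraph{Policy Hessian.}
For $\Sigma\succ0$, let $F_\Sigma(\theta)\triangleq\E_{x\sim\gN(0,\Sigma)}F(\theta+x)$ and $H(\Sigma)\triangleq\nabla^2F_\Sigma(\theta)\succeq0$. If $\Sigma=AA^\top$, then for any constant baseline $b$,
\begin{equation}\label{eq:stein}
A^\top H(\Sigma)A=\E\big[(F(\theta+Au)-b)(uu^\top-I)\big].
\end{equation}
The case $A=\mu I$ is the identity used by \citet{bg} and \citet{qiu}.

\paragraph{Notations.}
The vector $u$ is standard Gaussian, $\|\cdot\|$ is the Euclidean norm, $\|\cdot\|_F$ is the Frobenius norm, and $\sym(M)=(M+M^\top)/2$. A tilde hides factors polylogarithmic in $d$. ``Large $d$'' means that $d$ exceeds an absolute constant.

\section{Rethinking the Inverse Hessian}

We first define the target, and then record the geometry that makes it computable.

\begin{definition}[Matched Policy]\label{def:matched}
The \emph{matched inverse Hessian} $\Sigma_*$ and the \emph{matched product} $v_*$ are defined by
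\[
\Sigma_*=\big(H(\Sigma_*)+\lambda I\big)^{-1},\qquad v_*=\Sigma_*\nabla F_{\Sigma_*}(\theta).
\]
\end{definition}
\rem For quadratic $F$, these are $(\nabla^2F+\lambda I)^{-1}$ and $(\nabla^2F+\lambda I)^{-1}\nabla F(\theta)$. In general, the first equation is the covariance condition of Gaussian variational inference \citep{opper}, for the density proportional to $\exp(-F(x)-\frac\lambda2\|x-\theta\|^2)$ and with the mean held at $\theta$.

Replacing $F$ by $F(\theta+\cdot/\sqrt\lambda)$, \emph{we take $\theta=0$ and $\lambda=1$ in all algorithms, auxiliary results and proofs}. Put $B\triangleq\kappa d$ and
\[
f(x)\triangleq\tfrac12\big(F(x)+F(-x)\big)-F(0)+\tfrac12\|x\|^2,
\qquad\text{so that}\qquad \tfrac12\|x\|^2\le f(x)\le1+\tfrac\kappa2\|x\|^2 .
\]
Three queries give an unbiased estimate $\hat f(x)$. For positive definite $\Sigma,A,C$, define
\[
J(\Sigma)\triangleq\E f(\Sigma^{1/2}u)-\tfrac12\log\det\Sigma,\qquad
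\Phi_A(C)\triangleq\E f(ACu)-\log\det C .
\]
The function $\Phi_A$ is convex, and $\Phi_A(C)=J(AC^2A)+\log\det A$.

\begin{proposition}[Geometry of the Policy Objective]\label{prop:geom}
Under Assump.~\ref{ass:growth}:
\begin{itemize}
\item[(I)] $\Sigma_*$ exists, is unique, minimizes $J$, and satisfies $(6B)^{-2}I\preceq\Sigma_*\preceq I$.
\item[(II)] If $\epsilon\le1$ and $J(\Sigma)-J(\Sigma_*)\le\epsilon^2/50$, then $\|\Sigma_*^{-1/2}\Sigma\,\Sigma_*^{-1/2}-I\|_F\le\epsilon$.
\item[(III)] For $A,C\succ0$ and $\tau\in[0,1]$, we have $\Phi_A(C^\tau)\le(1-\tau)\Phi_A(I)+\tau\Phi_A(C)$.
\end{itemize}
\end{proposition}
\rem See Appx.~\ref{app:geom} for the proof. By (III), changing the covariance by a constant factor can remove an inverse-logarithmic fraction of the optimality gap. It therefore suffices to minimize $\Phi_A$ repeatedly over
\[
\gD\triangleq\{C=C^\top:\ \tfrac12I\preceq C\preceq2I\}.
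\]
This set has dimension of order $d^2$, but its Frobenius diameter is only $\frac32\sqrt d$.

\section{Round-Efficient Inverse Hessian Approximation}

We show that one batch can be reused throughout a Frobenius ball of constant radius (Sec.~\ref{sec:reuse}). Acceleration then crosses $\gD$ with $O((\sqrt d)^{2/3})$ such balls, and no algorithm does substantially better (Sec.~\ref{sec:analysis}).

\subsection{Query Reuse Across Covariances}\label{sec:reuse}

Let $p_C$ be the density of $\gN(0,C^2)$. Draw $w\sim p_Y$ and observe $\hat f(Aw)$. For another matrix $C$, put $\tilde u=C^{-1}w$ and define
\begin{equation}\label{eq:reuse}
\widehat\Phi(C)\triangleq\frac{p_C(w)}{p_Y(w)}\hat f(Aw)-\log\det C,\qquad
\widehat\nabla\Phi(C)\triangleq\frac{p_C(w)}{p_Y(w)}\hat f(Aw)\,\sym\!\big(C^{-1}(\tilde u\tilde u^\top-I)\big)-C^{-1}.
\end{equation}
The second expression contains the Hessian estimator \eqref{eq:stein} with its exact importance weight. Neither expression requires a query that depends on $C$.

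\begin{lemma}[One Batch per Ball]\label{lem:ball}
Suppose that Assump.~\ref{ass:growth} holds, $\tr A^2\le8B$, $Y\in\gD$, and $\delta,p\in(0,1)$. Let $r=1/40$ and $\gD_Y=\{C\in\gD:\|C-Y\|_F\le r\}$. With probability at least $1-p$, one round of $\poly(B,\sigma_\xi,1/\delta,1/p)$ queries yields $C\in\gD_Y$ with $\Phi_A(C)\le\min_{\gD_Y}\Phi_A+\delta$, together with estimates of $\Phi_A(C)$ and $\Phi_A(Y)$ within $\delta$.
\end{lemma}
\rem The proof is in Appx.~\ref{app:ball}. Alg.~\ref{alg:matched} uses this procedure in an accept-or-reject form of ball acceleration \citep{ball}. An accepted step lowers the objective. A rejected step moves the auxiliary matrix $Z$ closer to the minimizer.

\begin{algorithm}[ht]
\caption{Matched Inverse Hessian with Query Reuse}\label{alg:matched}
\begin{algorithmic}[1]
\STATE Set $\epsilon'=\epsilon^2/50$, $s=(\epsilon'/(24B^2))^2$, $\tau=1/\log_2(1/s)$, $N=\lceil16d^{1/3}\rceil$, $\Sigma=I$, $E=B$.
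\WHILE{$E>\epsilon'$}
\STATE Set $A=\Sigma^{1/2}$, $\Delta=\tau E/2$, $\delta=\Delta/(8N^2)$, $X=Z=I$.
\STATE Obtain an estimate $\hat\phi$ of $\Phi_A(I)$ within $\delta$.
\FOR{$6N$ steps}
\STATE Apply Lem.~\ref{lem:ball} at $Y=X+(Z-X)/N$, obtaining $C$ and an estimate $\hat\phi'$ of $\Phi_A(C)$.
\STATE If $\hat\phi'\le\hat\phi-\Delta/(2N)$, \emph{accept}: set $X\leftarrow C$ and $\hat\phi\leftarrow\hat\phi'$.
\STATE Otherwise \emph{reject}: replace $Z$ by the Frobenius projection of $Z+N(C-Y)$ onto $\gD$.
\ENDFOR
\STATE Set $\Sigma\leftarrow AX^2A+s^2I$ and $E\leftarrow(1-\tau/4)E$.
\ENDWHILE
\ENSURE $\widehat\Sigma=\Sigma$
\end{algorithmic}
\end{algorithm}

\subsection{Theoretical Analysis}\label{sec:analysis}

\begin{theorem}[Upper Bound]\label{thm:upper}
Let $\epsilon\in(0,1/8]$. Under Assump.~\ref{ass:growth}, Alg.~\ref{alg:matched} uses $O\big(d^{1/3}\log^2(d\kappa/\epsilon)\big)$ rounds of $\poly(d,\kappa,\sigma_\xi,1/\epsilon)$ queries, and with probability at least $0.9$,
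\[
\big\|\Sigma_*^{-1/2}\,\widehat\Sigma\,\Sigma_*^{-1/2}-I\big\|_F\le\epsilon .
\]
Under Assump.~\ref{ass:smooth}, the same guarantee is also attainable in $O(\sqrt\kappa\log(d\kappa/\epsilon))$ such rounds.
\end{theorem}

\begin{corollary}[Inverse Hessian-Gradient Product]\label{cor:product}
With $\kappa$ replaced by $\kappa G$ in the logarithms and the batch size, the same bounds suffice to output $\hat v$ with $\sqrt\lambda\,\|\hat v-v_*\|\le\epsilon$ with probability at least $0.8$.
\end{corollary}
\rem Both results are proved in Appx.~\ref{app:upper}. The error in Thm.~\ref{thm:upper} is relative, so $\widehat\Sigma^{-1}$ also approximates the regularized Hessian $H(\Sigma_*)+\lambda I$ in every direction. The $\sqrt\kappa$ bound is a routine use of accelerated gradients (cf.\ \citealp{park}). We include it because the next theorem matches both rates.

\begin{theorem}[Lower Bound]\label{thm:lower}
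There is an absolute constant $c>0$ with the following property. Let $d$ be large, $Q\ge d$, $\kappa\ge2$, $\rho\ge3$, and
\[
1\le N\le c\,\min\Big\{\frac{\sqrt\kappa}{\rho},\ \Big(\frac d{\log Q}\Big)^{1/3}\Big\}.
\]
Even with exact values, no randomized algorithm with $N$ rounds and batch size $Q$ achieves either of the following with probability at least $2/3$ for every convex $F$ satisfying Assump.~\ref{ass:smooth} with $G=1$:
\begin{itemize}
\item[(I)] a matrix $\widehat\Sigma$ with $\rho^{-1}\Sigma_*\preceq\widehat\Sigma\preceq\rho\Sigma_*$;
\item[(II)] a vector $\hat v$ with $\sqrt\lambda\,\|\hat v-v_*\|\le1/10$.
\end{itemize}
\end{theorem}
\rem The proof is in Appx.~\ref{app:lower}. The hard objective smooths a maximum of weighted lengths of projections onto $2N$ random subspaces. These lengths fluctuate by a relative amount of about $\sqrt{N/d}$, while consecutive weights differ by about $1/N$. When $N^3\ll d$, the first unknown subspace masks all later ones. Together, the two theorems give round complexity $\widetilde\Theta(\min\{\sqrt\kappa,d^{1/3}\})$ when $\kappa$, $\sigma_\xi$ and $1/\epsilon$ are polynomially bounded and $Q$ is a large enough polynomial.

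\section{Optimal Preconditioning of Norms}

For norms we can remove the logarithmic gap and allow superpolynomial aspect ratios with polynomial batches. Let $\nu$ be a norm with $\|x\|\le\nu(x)\le R\|x\|$, accessed through exact values.

\begin{definition}[Rounding]
A matrix $M\succ0$ is a \emph{$\rho$-rounding} of $\nu$ if $x^\top Mx\le\nu(x)^2\le\rho^2x^\top Mx$ for all $x$.
\end{definition}

\begin{algorithm}[ht]
\caption{Rounding by Adaptive Gaussian Policies}\label{alg:norm}
\begin{algorithmic}[1]
\STATE Set $n=\lfloor Q/(d+1)\rfloor$, $h=(dRn)^{-2}$, $M_0=I$.
\FOR{$t=0$ to $T-1$}
\STATE Draw $x_1,\dots,x_n\sim\gN(0,M_t^{-1})$. In one round, compute $\hat g_i=\big((\nu(x_i+he_j)-\nu(x_i))/h\big)_{j\le d}$.
\STATE Set $M=M_t$. Repeat $d$ times: pick $i$ with the largest \emph{score} $\hat g_i^\top M^{-1}\hat g_i$, and add $\hat g_i\hat g_i^\top$ to $M$.
\STATE Set $M_{t+1}=M$.
\ENDFOR
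\ENSURE $M_T/(1+4Td)$
\end{algorithmic}
\end{algorithm}

\begin{theorem}[Round Complexity of Rounding]\label{thm:norm}
Let $d$ be large, $Q\ge d^{10}$, $2\log R\log Q\le d$, and $d^3\le\rho<\sqrt R$. The least number of rounds in which an algorithm with batch size $Q$ finds a $\rho$-rounding of every such norm with probability at least $2/3$ is $\Theta(T_*)$, where
\[
T_*\triangleq\Big(\frac{d\,\log^2R}{\log Q}\Big)^{1/3}.
\]
The constants are absolute, and Alg.~\ref{alg:norm} attains the bound.
\end{theorem}
\rem The proof, in Appx.~\ref{app:norm}, rests on a dichotomy. If a batch exposes $k$ large independent gradients, then $\det M_t$ grows quickly. Otherwise the gradients lie close to a subspace of dimension below $k$. Contracting that subspace by a relative amount of order $\sqrt{\log Q/k}$ changes the policy little enough that the batch still describes it. Homogeneity then forces the expected norm to fall by a comparable fraction. Balancing the two cases gives $T_*$.

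The \emph{volume radius} of a convex body is the radius of the Euclidean ball of equal volume.

\begin{corollary}[Fine Rounding and Volume]\label{cor:volume}
Let $R=d^a$ for a fixed $a>6$. With polynomial batch size, $\widetilde\Theta(d^{1/3})$ rounds are necessary and sufficient for each of the following: (I) finding a $2d$-rounding of $\nu$; (II) estimating the volume radius of $\{\nu\le1\}$ within a factor $O(\log d)$.
\end{corollary}
\rem See Appx.~\ref{app:volume}. For a squared norm, the matched policy is the $\ell$-position of convex geometry \citep{pisier}.

\section{Conclusion}

Unlimited query reuse reduces inverse Hessian approximation for convex objectives to about $d^{1/3}$ fresh batches, and this exponent is optimal. For smooth objectives the count is $\min\{\sqrt\kappa,d^{1/3}\}$ up to logarithms, and for rounding norms it is determined up to constants. These results count oracle rounds at a fixed point $\theta$. The polynomial batch sizes are large and unoptimized, and we make no claim about practical speed. The smallest batch size that allows the optimal number of rounds remains open.

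\appendix

\section{Related Works}\label{app:related}

\paragraph{Curvature Estimation and Variational Inference.}
The estimators of \citet{spall}, \citet{bg} and \citet{qiu} use a prescribed perturbation distribution, whereas here that distribution is the unknown. Convexity of the Gaussian variational objective in a covariance factor is due to \citet{challis}. For smooth targets, \citet{park} obtain a $\sqrt\kappa$ rate with exact Gaussian expectations and prove a lower bound on the total number of queries. Our lower bound concerns rounds and holds with the mean fixed.

\paragraph{Parallel Convex Optimization.}
The round model is due to \citet{nem}. \citet{bubeck} reweight Gaussian samples across \emph{means} to minimize Lipschitz convex functions in about $d^{1/3}\epsilon^{-2/3}$ rounds. This approach was developed further by \citet{ball,resque} and \citet{jst}. We borrow its reweighting and acceleration and apply them across \emph{covariances}. The reuse radius then does not shrink with $\epsilon$. Taking multiplicative trust-region steps along matrix geodesics follows \citet{scaling}. Our hard instance adapts the masking idea of \citet{nem}, and the hidden blocks that \citet{kuw} used for parallel matroid search. \citet{dogariu} proves round lower bounds for the related task of log-concave sampling.

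\paragraph{Rounding Convex Bodies.}
Classical oracle methods use sequential ellipsoid updates \citep{gls} or random walks. \citet{liu} obtain a near-optimal total of $\widetilde O(d^3)$ queries for isotropic rounding. We know of no earlier matching bounds on the number of rounds. Alg.~\ref{alg:norm} accumulates gradient outer products as in AdaGrad \citep{adagrad}. Its analysis uses the usual determinant potential and sample compression \citep{lw}. The new step is the contraction case of Lem.~\ref{lem:dichotomy}.

\section{Proofs}

\subsection{Useful Lemmas}

If $\psi$ is convex, then $\E\psi(\Sigma^{1/2}u)$ is nondecreasing in $\Sigma$ for the order $\preceq$. This follows by adding an independent centered Gaussian and applying Jensen's inequality. We call this fact \emph{monotonicity}.

\begin{lemma}[Moments of Importance Weights]\label{lem:weights}
Let $W$ be the density of $\gN(0,\Sigma_1)$ with respect to $\gN(0,\Sigma_0)$, and let $s_i$ be the eigenvalues of $\Sigma_0^{-1}\Sigma_1$. If $q>1$ and all $s_i<q/(q-1)$, then under $\gN(0,\Sigma_0)$,
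\[
\E W^q=\prod_i\big(s_i^{q-1}(q-(q-1)s_i)\big)^{-1/2}.
\]
In particular, if $\eta^2\triangleq\sum_i(s_i-1)^2\le1/64$, then $\E W^4\le e^{5\eta^2}$.
\end{lemma}
\begin{proof}
After simultaneous diagonalization, coordinate $i$ contributes $s_i^{-q/2}(1+q(1/s_i-1))^{-1/2}$. For the last claim, $|z|\le1/8$ implies $(1+z)^3(1-3z)=1-6z^2-8z^3-3z^4\ge1-8z^2\ge e^{-10z^2}$.
\end{proof}

Both lower bounds use the following construction. Fix $1\le N\le d/4$ and $\gamma\in(0,1]$. Let $k=\lfloor d/(4N)\rfloor\ge d/(8N)$. Let $V_1,\dots,V_{2N}$ be spanned by consecutive groups of $k$ columns of a Haar orthogonal matrix. Write $P_i$ for the projection onto $V_i$, and set
\[
\alpha_i=e^{-\gamma i},\qquad U=V_{N+1}\oplus\dots\oplus V_{2N},\qquad\text{so that }\dim U\ge d/8 .
\]
Call $x$ \emph{$t$-typical} if $\alpha_i\|P_ix\|\le e^{-\gamma/2}\alpha_t\|P_tx\|$ for all $i>t$.

\begin{lemma}[Masking]\label{lem:mask}
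Let $h_1,\dots,h_{2N}$ be functions on $\R^d$, with $h_j$ determined by $V_1,\dots,V_j$. Suppose that $h_j(x)=h_t(x)$ whenever $j\ge t$ and $x$ is $t$-typical. Let $Q\ge d$ and $k\gamma^2\ge C_0\log Q$, where $C_0$ is a large absolute constant. Then an algorithm with $N$ rounds and batch size $Q$, run with the same coins on $h_N$ and on $h_{2N}$, gives the same output with probability at least $0.95$.
\end{lemma}
\begin{proof}
Consider an auxiliary run in which round $t$ is answered by $h_t$. Condition on the coins and on $V_1,\dots,V_{t-1}$. This fixes the queries of round $t$. Each $V_i$ with $i\ge t$ is then a uniform $k$-dimensional subspace of $(V_1\oplus\dots\oplus V_{t-1})^\perp$. Let $d'$ be the dimension of this complement, and let $x'$ be the projection of a query $x$ onto it. By concentration of random projections \citep{dg},
\[
e^{-\gamma/4}\sqrt{k/d'}\,\|x'\|\le\|P_ix\|\le e^{\gamma/4}\sqrt{k/d'}\,\|x'\|
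\]
except with probability $2e^{-c_0k\gamma^2}$, where $c_0>0$ is absolute. If these bounds hold for all $i\ge t$, then $x$ is $t$-typical. There are at most $2N^2Q\le2Q^3$ pairs of a query and a subspace. So with probability at least $0.95$, every query of every round $t\le N$ is $t$-typical. By induction on $t$, both actual runs then coincide with the auxiliary run.
\end{proof}

Suppose that an algorithm succeeds with probability at least $2/3$ on every input. By Lem.~\ref{lem:mask}, with probability greater than $1/4$ it produces \emph{one output that is correct for both $h_N$ and $h_{2N}$}. Each lower bound below contradicts this statement.

\subsection{Proof of Prop.~\ref{prop:geom}}\label{app:geom}

\begin{proof}
Since $J(\Sigma)\ge\frac12(\tr\Sigma-\log\det\Sigma)$, a minimizer exists. Differentiating the Gaussian density gives $\nabla J(\Sigma)=\frac12(H(\Sigma)+I-\Sigma^{-1})$. Hence the stationary points are exactly the matched covariances.

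Let $\Sigma_*$ be one of them and put $A=\Sigma_*^{1/2}$. Every $\Sigma\succ0$ equals $AC^2A$ for some $C\succ0$, whose eigenvalues we denote by $c_i$. By stationarity, the convex function $C\mapsto\E f(ACu)$ has gradient $I$ at $C=I$. Therefore
\begin{equation}\label{eq:growth}
J(\Sigma)-J(\Sigma_*)\ge\tr(C-I)-\log\det C=\sum_i(c_i-1-\log c_i).
\end{equation}
This proves minimality and uniqueness. If the left side is at most $\epsilon^2/50$, then every $c_i$ lies in $[\frac12,\frac32]$. On this interval, $c-1-\log c\ge(c-1)^2/3\ge(c^2-1)^2/19$. Part (II) follows.

For $s\in[0,1]$, convexity and $f\ge0$ give $f(x+su)\le f(x)+sf(x+u)$. Averaging over an independent $x\sim\gN(0,\Sigma)$,
\begin{equation}\label{eq:floor}
\E f\big((\Sigma+s^2I)^{1/2}u\big)\le\E f(\Sigma^{1/2}u)+s\big(1+\tfrac\kappa2(\tr\Sigma+d)\big).
\end{equation}
Since $H\succeq0$, we have $\Sigma_*\preceq I$. Let $s^2$ be its least eigenvalue. Adding $s^2I$ raises $\frac12\log\det$ by at least $\frac12\log2$, and raises the expectation by at most $2Bs$. Minimality forces $s\ge\log2/(4B)\ge1/(6B)$, which completes (I).

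Finally, $C^\tau\preceq(1-\tau)I+\tau C$. These matrices commute, so their squares are ordered in the same way. Monotonicity and then convexity give
\[
\E f(AC^\tau u)\le(1-\tau)\E f(Au)+\tau\E f(ACu).
\]
Subtracting $\log\det C^\tau=\tau\log\det C$ proves (III).
\end{proof}

\subsection{Proof of Lem.~\ref{lem:ball}}\label{app:ball}

\begin{proof}
On symmetric matrices, $\nabla_C\log p_C(w)=\sym(C^{-1}(\tilde u\tilde u^\top-I))$. So the estimators \eqref{eq:reuse} are unbiased for $\Phi_A(C)$ and $\nabla\Phi_A(C)$.

For $C\in\gD_Y$ we have $\|Y^{-1}C-I\|_F\le2r$, and hence $\|Y^{-1}C^2Y^{-1}-I\|_F\le4r+4r^2\le1/8$. Lem.~\ref{lem:weights} gives $\E(p_C/p_Y)^4\le2$. Writing $w=Yu$, we also have
\[
\|\tilde u\|\le4\|u\|,\qquad f(Aw)\le1+16\kappa B\|u\|^2,\qquad \E[\hat f(Aw)^2\mid w]\le f(Aw)^2+2\sigma_\xi^2 .
\]
By Cauchy--Schwarz, both estimators have second moment at most some $\mathcal V=\poly(B,\sigma_\xi)$, uniformly on $\gD_Y$.

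Collect $2n$ independent observations in one round. Run projected stochastic gradient descent on $\gD_Y$, using one of the first $n$ observations per step. Each iterate is independent of the next observation, so the averaged iterate $C$ has expected suboptimality $O(r\sqrt{\mathcal V/n})$. The other $n$ observations estimate $\Phi_A(C)$ and $\Phi_A(Y)$ with variance at most $\mathcal V/n$. Markov's and Chebyshev's inequalities prove the claim with $n=O(\mathcal V/(\delta p)^2)$.
\end{proof}

\subsection{Proof of Thm.~\ref{thm:upper} and Cor.~\ref{cor:product}}\label{app:upper}

Alg.~\ref{alg:matched} has $O(\tau^{-1}\log(B/\epsilon'))=O(\log^2(B/\epsilon))$ outer iterations, each with $6N+1$ rounds. Choose $p$ in Lem.~\ref{lem:ball} so that the total failure probability is at most $0.1$, and work on the event that no call fails. We first analyze the inner loop.

\begin{lemma}[Progress of the Inner Loop]\label{lem:inner}
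If $\tr A^2\le8B$, then the inner loop ends with $\Phi_A(X)\le\Phi_A(I)$ and
\[
\Phi_A(X)\le\max\big\{\Phi_A(I)-\Delta,\ \min\nolimits_{\gD}\Phi_A+\Delta\big\}.
\]
\end{lemma}
\begin{proof}
Write $\Phi=\Phi_A$, let $X_*$ minimize $\Phi$ on $\gD$, and put $D=\frac32\sqrt d$. An accepted step lowers $\Phi(X)$ by at least $\Delta/(2N)-2\delta\ge\Delta/(4N)$. We may assume that $\Phi(X)\ge\Phi(X_*)+\Delta$ throughout, since otherwise we are done. It then suffices to show that at most $2N$ steps are rejected.

Consider a rejected step, and let $Y_*=X+(X_*-X)/N\in\gD$. Convexity gives $\Phi(Y_*)\le\Phi(X)-\Delta/N$. Rejection gives $\Phi(C)>\Phi(X)-\Delta/(2N)-2\delta$. Thus $\Phi(C)-\Phi(Y_*)>\Delta/(4N)$.

Let $t=1/(2N)$. The point $(1-t)C+tY_*\in\gD$ has value below $\Phi(C)-\delta$, so it lies outside $\gD_Y$. Its squared distance from $Y$ therefore satisfies
\[
(1-t)\|C-Y\|_F^2+t\|Y_*-Y\|_F^2-t(1-t)\|C-Y_*\|_F^2>r^2 .
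\]
Since $\|C-Y\|_F\le r$, it follows that $(1-t)\|C-Y_*\|_F^2<\|Y-Y_*\|_F^2-r^2$.

Now $Z-X_*=N(Y-Y_*)$ and $Z+N(C-Y)-X_*=N(C-Y_*)$. Projection does not increase the distance to $X_*$, so the new matrix $Z'$ satisfies
\[
(1-t)\|Z'-X_*\|_F^2<\|Z-X_*\|_F^2-N^2r^2 .
\]
We have $N^2r^2\ge D^2/N$ because $N^3\ge4096d$. Also $t\|Z'-X_*\|_F^2\le D^2/(2N)$. So each rejection lowers $\|Z-X_*\|_F^2$ by more than $D^2/(2N)$. This quantity starts at most at $D^2$, and accepted steps leave it unchanged.
\end{proof}

\begin{proof}[Proof of Thm.~\ref{thm:upper}]
We show by induction that $\Sigma\succeq s^2I$ and $J(\Sigma)-J(\Sigma_*)\le E$. Both hold initially, since $0\le J(\Sigma_*)\le J(I)\le B$.

The hypothesis gives $J(\Sigma)\le2B$. As $z-\log z\ge z/2$, every covariance with $J\le2B$ has trace at most $8B$. Let $C_*=(A^{-1}\Sigma_*A^{-1})^{1/2}$. By Prop.~\ref{prop:geom}(I), its squared eigenvalues lie in $[1/(288B^3),s^{-2}]\subseteq[s^2,s^{-2}]$. Hence $C_*^\tau\in\gD$, and Prop.~\ref{prop:geom}(III) gives
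\[
\min\nolimits_{\gD}\Phi_A-\Phi_A(C_*)\le(1-\tau)E .
\]
By Lem.~\ref{lem:inner},
\[
J(AX^2A)-J(\Sigma_*)\le\max\{E-\Delta,\ (1-\tau)E+\Delta\}=(1-\tau/2)E .
\]
In particular, $\tr(AX^2A)\le8B$. By \eqref{eq:floor}, adding $s^2I$ raises $J$ by at most $6sB^2=\sqrt s\,\epsilon'/4\le\tau E/4$, where we used $\sqrt s\le\tau$. This completes the induction. At termination $E\le\epsilon^2/50$, and Prop.~\ref{prop:geom}(II) applies.

Now let Assump.~\ref{ass:smooth} hold, and put $f_0=f-\frac12\|\cdot\|^2$. Then
\[
\Phi_I(C)=\E f_0(Cu)+\big(\tfrac12\|C\|_F^2-\log\det C\big).
\]
The first term is convex and $\kappa$-smooth on all symmetric matrices. The second is explicit and $1$-strongly convex, and is set to $+\infty$ unless $C\succ0$. The minimizer is $C_*=\Sigma_*^{1/2}$. By \citet[Prop.~2]{schmidt}, the accelerated proximal gradient method with gradient errors at most $\zeta$ satisfies
\[
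\tfrac12\|C_j-C_*\|_F^2\le\Phi_I(C_j)-\Phi_I(C_*)\le\frac{2\kappa}{(j+1)^2}\Big(\|C_0-C_*\|_F+\frac{j(j+1)\zeta}\kappa\Big)^2 .
\]
So $\lceil4\sqrt\kappa\rceil$ steps halve the distance to $C_*$, up to an additive $10\zeta$. Starting from $I$, we reach distance $21\zeta$ after $O(\log(d/\zeta))$ restarts. Since $C_*\succeq I/(6B)$, the choice $\zeta=\epsilon/(400B)$ makes $\widehat\Sigma=C^2$ accurate enough.

The same bound keeps all iterates and extrapolated points at norm $\poly(B)$. At each of them, the gradient $\sym\E[\nabla f_0(Cu)u^\top]$ can be estimated within $\zeta$ in one round. Indeed, forward differences of step $h$ have bias at most $\kappa h$ per coordinate. We take $h$ inverse polynomial and average polynomially many samples.
\end{proof}

\begin{proof}[Proof of Cor.~\ref{cor:product}]
Gaussian integration by parts gives $v(\Sigma)\triangleq\Sigma\nabla F_\Sigma(0)=\E_{x\sim\gN(0,\Sigma)}[(F(x)-F(0))x]$. Convexity and Assump.~\ref{ass:growth} give $|F(x)-F(0)|\le G\|x\|+2+\kappa\|x\|^2$. So the integrand has second moment $\poly(B,G)$ whenever $\Sigma\preceq2I$.

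Apply Thm.~\ref{thm:upper} with accuracy $\eta$. By Lem.~\ref{lem:weights}, the density $W$ of $\gN(0,\widehat\Sigma)$ with respect to $\gN(0,\Sigma_*)$ satisfies $\E(W-1)^2\le e^{5\eta^2/2}-1\le3\eta^2$. Cauchy--Schwarz gives $\|v(\widehat\Sigma)-v_*\|\le\eta\poly(B,G)$. Take $\eta=\epsilon/\poly(B,G)$, and estimate $v(\widehat\Sigma)$ by a sample mean in one more round.
\end{proof}

\subsection{Proof of Thm.~\ref{thm:lower}}\label{app:lower}

\begin{proof}
Use the random subspaces with $\gamma=1/N$, so that $e^{-2}\le\alpha_i\le1$. Set $L=\kappa-1$ and $\omega=10^3\rho^2N$. For small $c$, we have $k\gamma^2\ge d/(8N^3)\ge C_0\log Q$ and $\omega/L\le\gamma/2$. Define
\[
\psi_j(x)=\min_{s\ge0}\Big\{\frac\omega2s^2+\frac L2\sum_{i\le j}\big(\|P_ix\|-s/\alpha_i\big)_+^2\Big\},\qquad h_j(x)=\langle e_1,x\rangle+\psi_j(x).
\]
The function $\psi_j$ is the Moreau envelope $\min_y\{\frac\omega2\max_{i\le j}\alpha_i^2\|P_iy\|^2+\frac L2\|x-y\|^2\}$. It is therefore convex, even, homogeneous of degree two, and has an $L$-Lipschitz gradient. So every $h_j$ is an admissible objective.

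\emph{Masking.} Let $x$ be $t$-typical, and let $s$ attain the minimum in $\psi_t(x)$. The derivative in $s$ is nonnegative there, so $\omega s\ge L(\|P_tx\|-s/\alpha_t)/\alpha_t$. Hence
\[
\alpha_t\|P_tx\|\le(1+\omega/L)s\le e^{\gamma/2}s .
\]
Typicality gives $\alpha_i\|P_ix\|\le s$ for all $i>t$. All later terms are nonnegative and vanish at this $s$. Thus $h_j(x)=h_t(x)$ for $j\ge t$, and Lem.~\ref{lem:mask} applies.

\emph{Separation.} Let $\Sigma'$ and $\Sigma''$ be the matched covariances of $h_N$ and $h_{2N}$. The function $\psi_N$ is constant along $U$, so $\Sigma'$ acts as the identity on $U$. The function $\psi_{2N}$ is invariant under orthogonal maps of each $V_i$. By uniqueness, $\Sigma''$ acts on $V_i$ as a scalar $\sigma_i^2$.

Keeping only the $i$-th term and using $L\ge\omega$ gives $\psi_{2N}(x)\ge\frac14\omega\alpha_i^2\|P_ix\|^2$. For $x\sim\gN(0,\Sigma'')$, we obtain
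\[
d\overset{(a)}{\ge}\tr\big(\Sigma''H(\Sigma'')\big)\overset{(b)}{=}\E\langle\nabla\psi_{2N}(x),x\rangle\overset{(c)}{=}2\,\E\psi_{2N}(x)\ge\tfrac12\omega e^{-4}k\sigma_i^2 ,
\]
where $(a)$ uses Def.~\ref{def:matched}, $(b)$ is Gaussian integration by parts, and $(c)$ is homogeneity. Therefore $\sigma_i^2\le16e^4N/\omega<0.9/\rho^2$.

For a unit vector $y\in U$, a common solution of (I) would satisfy both $y^\top\widehat\Sigma y\ge1/\rho$ and $y^\top\widehat\Sigma y\le0.9/\rho$. So none exists.

For (II), evenness of $\psi_j$ shows that the two products are $\Sigma'e_1$ and $\Sigma''e_1$. Since $\sigma_i^2\le0.1$, their distance is at least $0.9\|P_Ue_1\|$. As $\dim U\ge d/8$, this is at least $0.3$ with probability $0.95$ for large $d$. A common solution of (II) thus exists with probability at most $0.05$. Both cases contradict the consequence of Lem.~\ref{lem:mask}.
\end{proof}

\subsection{Proof of Thm.~\ref{thm:norm}}\label{app:norm}

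The hypotheses imply $\log R\le T_*\le d/\log Q$.

\paragraph{Lower Bound.}
Let $1\le N\le cT_*$ and $\gamma=\min\{1,\log R/(4N)\}$. For small $c$,
\[
k\gamma^2\ge\min\Big\{\frac d{8N},\frac{d\log^2R}{128N^3}\Big\}\ge C_0\log Q .
\]
The norms
\begin{equation}\label{eq:hardnorm}
\nu_j(x)=\max\Big\{\|x\|,\ R\max_{i\le j}\alpha_i\|P_ix\|\Big\}
\end{equation}
are admissible and satisfy the hypothesis of Lem.~\ref{lem:mask}. A unit vector $y\in V_{2N}$ has $\nu_N(y)=1$ and $\nu_{2N}(y)\ge\sqrt R$. So the two norms have no common $\rho$-rounding when $\rho<\sqrt R$.

\paragraph{Upper Bound.}
We analyze Alg.~\ref{alg:norm} for any $T\le d$, and choose $T$ at the end. Note that $n\ge d^8$ and $\log n\ge\frac12\log Q$. Almost everywhere, $g=\nabla\nu$ exists and satisfies $\langle g(x),x\rangle=\nu(x)$ and $|\langle g(x),y\rangle|\le\nu(y)$. Write $\hat g(x)$ for the forward-difference vector at $x$.

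\emph{Finite differences.} Every coordinate of $g$ and $\hat g$ is at most $R$ in absolute value, so $(M_t)_{jj}\le2d^2R^2$. Let $x\sim\gN(0,M_t^{-1})$. Convexity gives $\hat g(x)_j\ge g(x)_j$, and Pinsker's inequality gives
\[
\E[\hat g(x)_j-g(x)_j]=\frac1h\int_0^h\E[g(x+se_j)_j-g(x)_j]\,ds\le\frac{Rh}2\sqrt{(M_t)_{jj}} .
\]
Hence $\Pr(\|\hat g(x)-g(x)\|>1)\le d^2R^2h=n^{-2}$. Except with probability $d/n$, all sampled gradients have error at most $1$. Then $|\langle\hat g_i,y\rangle|\le2\nu(y)$, so
\begin{equation}\label{eq:outer}
y^\top M_ty\le(1+4Td)\,\nu(y)^2\qquad\text{for all }y\text{ and all }t\le T.
\end{equation}

\emph{Local coordinates.} In round $t$, put $\phi(u)=\nu(M_t^{-1/2}u)$ and $m_t=\E\phi(u)$. By monotonicity, $m_t$ is nonincreasing. For a unit vector $y$, conditioning on $\langle u,y\rangle$ and applying Jensen's inequality gives $m_t\ge\sqrt{2/\pi}\,\phi(y)$. So $\phi$ is $\sqrt2m_t$-Lipschitz, and
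\begin{equation}\label{eq:inner}
\nu(y)^2\le2m_t^2\,y^\top M_ty\qquad\text{for all }y .
\end{equation}
Let $a=\nabla\phi$ and $\hat a(u)=M_t^{-1/2}\hat g(M_t^{-1/2}u)$. Since $M_t\succeq I$, we have $\Pr(\|\hat a(u)-a(u)\|>1)\le n^{-2}$. The samples in these coordinates are $u_i=M_t^{1/2}x_i$.

\emph{Generalization.} For a list $\mathcal I$ of at most $d$ sample indices, define
\[
S_{\mathcal I}=\sum_{i\in\mathcal I}\hat a(u_i)\hat a(u_i)^\top,\qquad
\mathcal A_{\mathcal I}=\{u:\hat a(u)^\top(I+S_{\mathcal I})^{-1}\hat a(u)<m_t\}.
\]
Given the earlier rounds, the samples outside $\mathcal I$ are independent of $\mathcal A_{\mathcal I}$. Take a union bound over rounds and lists. Except with probability $d(n+1)^de^{-(n-d)/\sqrt n}$, every $\mathcal A_{\mathcal I}$ that contains all $n$ samples has Gaussian measure at least $1-n^{-1/2}$. For large $d$, this property and \eqref{eq:outer} hold together with probability at least $0.9$. We work on that event.

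\begin{lemma}[Determinant Growth or Contraction]\label{lem:dichotomy}
Suppose that $m_t\ge72d$. For every integer $k$ with $\log n\le k\le d$,
\[
\det M_{t+1}\ge m_t^{\,k}\det M_t\qquad\text{or}\qquad m_{t+1}\le\Big(1-\tfrac18\sqrt{\log n/k}\Big)m_t .
\]
\end{lemma}
\begin{proof}
Write $m=m_t$. The scores of successive picks are nonincreasing, and each pick multiplies the determinant by one plus its score. If the $k$-th score is at least $m$, the first alternative holds.

Otherwise, let $\mathcal I$ list the first $k-1$ picks. Then $\mathcal A_{\mathcal I}$ contains all samples. Let $P$ project onto the eigenvectors of $S_{\mathcal I}$ with eigenvalue at least $3$, and put $P^\perp=I-P$. The rank of $P$ is below $k$, and
\begin{equation}\label{eq:split}
\tfrac14P^\perp\preceq(I+S_{\mathcal I})^{-1}\preceq P^\perp+\tfrac14P .
\end{equation}
By the left inequality, $\|P^\perp a(u)\|\le2\sqrt m+1\le3\sqrt m$ outside a set $\mathcal B$ of Gaussian measure at most $2n^{-1/2}$.

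Let $\beta=\frac14\sqrt{\log n/k}\le\frac14$. For a fresh Gaussian $u$, put
\[
u'=u-\beta Pu=(1-\beta)u+\beta P^\perp u .
\]
By Lem.~\ref{lem:weights} with $q=2$, the density of $u'$ with respect to $u$ has second moment at most $(1-4\beta^2)^{-k/2}\le e^{3k\beta^2}=n^{3/16}$. Cauchy--Schwarz gives $\Pr(u'\in\mathcal B)\le\sqrt2\,n^{-5/32}\le1/(16d)$ for large $d$. Since $\|a\|^2\le2m^2$ and $m\ge72d$,
\[
\E\|P^\perp a(u')\|^2\le9m+\frac{m^2}{8d}\le\frac{m^2}{4d}.
\]
Homogeneity of $\phi$ gives
\[
\phi(u')=\langle a(u'),u'\rangle\le(1-\beta)\phi(u)+\beta\,\|P^\perp a(u')\|\,\|u\| .
\]
Taking expectations, $\E\phi(u')\le(1-\beta)m+\beta m/2$. In local coordinates the next covariance is at most $(I+S_{\mathcal I})^{-1}$, which is at most the covariance of $u'$ by \eqref{eq:split}. Monotonicity yields $m_{t+1}\le(1-\beta/2)m$.
\end{proof}

\emph{Counting rounds.} We have $m_0\le R\sqrt d\le R^2$. Divide the rounds with $m_t\ge72d$ into phases according to $\ell/2<\log m_t\le\ell$, where $\ell=2^{1-j}\log R$ and $j\ge0$. A nonempty phase has $\ell\ge\log d$. In such a phase take
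\[
k=\big\lceil(d^2\log n/\ell^2)^{1/3}\big\rceil .
\]
Since $\ell\log n\le d$, this choice satisfies $\log n\le k\le d$.

Let $t_0$ be the first round of the phase. By \eqref{eq:outer} and \eqref{eq:inner}, every later matrix satisfies
\[
M_t\preceq2(1+4d^2)e^{2\ell}M_{t_0}\preceq e^{5\ell}M_{t_0}.
\]
So $\log\det M_t$ can rise by at most $5d\ell$. The first alternative of Lem.~\ref{lem:dichotomy} raises it by at least $k\ell/2$, and thus occurs at most $10d/k$ times. The second lowers $\log m_t$ by at least $\frac18\sqrt{\log n/k}$, and thus occurs at most $4\ell\sqrt{k/\log n}+1$ times. The phase therefore has $O((d\ell^2/\log n)^{1/3})$ rounds.

These bounds form a geometric series with sum at most $C_1T_*$, for an absolute constant $C_1$. Take $T=\lceil C_1T_*\rceil+1$, which is at most $d$ for large $d$. Then $m_T<72d$. By \eqref{eq:outer} and \eqref{eq:inner}, the output is a rounding with factor $72d\sqrt{2(1+4d^2)}\le d^3\le\rho$. \qed

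\subsection{Proof of Cor.~\ref{cor:volume}}\label{app:volume}

\begin{proof}
\emph{Upper bounds.} Run Alg.~\ref{alg:norm}, and change coordinates so that $\|x\|\le\nu(x)\le d^3\|x\|$. Apply Thm.~\ref{thm:upper} to $F=\nu^2/2$ with $L=d^6$ and $\epsilon=1/8$. Then $f=\bar\nu^2/2$, where $\bar\nu^2=\nu^2+\|\cdot\|^2$ and $\nu\le\bar\nu\le\sqrt2\,\nu$.

Put $\phi(u)=\bar\nu(\Sigma_*^{1/2}u)$. The matching equation becomes $\E[\phi(u)\nabla\phi(u)u^\top]=I$, and its trace gives $\E\phi(u)^2=d$. Conditional Jensen gives $\phi(y)\le\sqrt d\,\|y\|$. In the other direction,
\[
\|y\|^2=\E\big[\phi(u)\langle\nabla\phi(u),y\rangle\langle u,y\rangle\big]\le\sqrt d\,\phi(y)\|y\| .
\]
So a known multiple of $\widehat\Sigma^{-1}$ is a rounding of $\nu$ with factor $d\sqrt2\sqrt{9/7}\le2d$.

For the volume, $\Sigma_*$ maximizes the determinant subject to $\E\bar\nu(\Sigma^{1/2}u)^2\le d$. That is, $\phi$ is in $\ell$-position. The theorem of Lewis, Figiel, Tomczak-Jaegermann and Pisier \citep[Chs.~2--3]{pisier} states that in this position the dual norm $\phi^*$ satisfies
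\[
(\E\phi(u)^2)^{1/2}(\E\phi^*(u)^2)^{1/2}=O(d\log d).
\]
By polar integration with Jensen's inequality, and by Urysohn's inequality, the volume radius of $\{\phi\le1\}$ lies between $\E\|u\|/\E\phi(u)=\Omega(1)$ and $\E\phi^*(u)/\E\|u\|=O(\log d)$. Hence $(\det\widehat\Sigma)^{1/(2d)}$, corrected for the known change of coordinates, is the required estimate.

\emph{Lower bounds.} Part (I) follows from Thm.~\ref{thm:norm}. For (II), let $K_j$ be the unit ball of the norm \eqref{eq:hardnorm}. Let $K'=K_N\cap U^\perp$, and let $B_U$ be the Euclidean unit ball of $U$. Then
\[
K_N\supseteq\tfrac12(K'\times B_U),\qquad K_{2N}\subseteq K'\times\sqrt{N/R}\,B_U .
\]
Since $\dim U\ge d/8$, the two volume radii differ by a factor of at least $\frac12(R/N)^{1/16}\ge\frac12d^{5/16}$. No estimate is within $O(\log d)$ of both, and Lem.~\ref{lem:mask} completes the proof.
\end{proof}

\end{document}
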